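# Exponential convergence of adaptive HDG methods for Neumann boundary control on polygons with analytic data, uniformly in the control cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider linear-quadratic Neumann boundary control of $-\Delta+1$ on a polygon, with constant bilateral bounds, analytic data and control cost $0\le\alpha\le1$. Nothing is assumed about the active set. For $0<\delta\le\min\{\alpha,1/2\}$ we prove that the boundary splits into $O(|\log\delta|^4)$ arcs, on each of which the optimal control is, up to $\delta$, either at one bound or inactive. The constant does not depend on $\alpha$. It follows that the regularized controls converge in $L^2$ at the rate $\alpha^{1/6}|\log\alpha|^4$, and that the hybridizable discontinuous Galerkin (HDG) method with variational discretization reaches accuracy $\varepsilon$ with $O(|\log\varepsilon|^7)$ unknowns on suitable meshes. For a variant that projects the control onto a boundary partition, we give an a posteriori estimator and an adaptive loop without coarsening. It reaches accuracy $\varepsilon$ after polylogarithmically many discrete problems of polylogarithmic size. Both discretization results use the cost $\max\{\alpha,\varepsilon^7\}$ in the scheme and are uniform in $\alpha\in[0,1]$.

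## 1. Introduction

Pointwise bounds on a boundary control create singularities whose number and position are unknown in advance. They become stronger as the control cost $\alpha$ decreases. For $\alpha=0$ the control may jump between its bounds or leave them along singular arcs. A high order method pays off only if the singularities that matter are few and the mesh can find them.

A posteriori estimators for constrained Neumann control go back to Liu and Yan [21] and Hoppe et al. [13]. Kohls, Rösch and Siebert [17] gave a general framework, and Gaspoz et al. [10] studied how the gap between upper and lower bounds depends on $\alpha$. Leng and Chen [19] combined the HDG method [5] of arbitrary degree with variational discretization [12]. They derived a residual estimator and observed algebraic convergence of the adaptive loop for fixed $\alpha$ and fixed degree.

Many a priori results restrict the active set. The nearly second order estimates for postprocessed controls in [1, 18] assume that the edges containing kinks have total length $O(h)$. Boundary concentrated elements give algebraic rates [2]. The closest result to ours is due to Wachsmuth and Wurst [23]. They proved exponential convergence of $hp$ finite elements for fixed $\alpha>0$, assuming finitely many switching points and using geometric meshes [11] graded towards them. Rates for the control as $\alpha\to0$ usually require a source condition or a bound on the measure of the set where the adjoint is small [8, 24]. It is not evident that analytic data help, since switching points accumulate in Fuller's problem [25], whose data are polynomial. A parabolic example with infinitely many switching points is given in [3].

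This paper treats the problem of [19] in two dimensions with analytic data. It proves four results, with no assumption on the solution and with constants independent of $\alpha$.

1. At accuracy $\delta\le\min\{\alpha,1/2\}$, the optimal control changes regime $O(|\log\delta|^4)$ times (Theorem 4.1). We do not claim that the exact number of switching points is finite.
2. As $\alpha\to0$, the control and the state converge in $L^2$ at the rates $\alpha^{1/6}$ and $\alpha^{2/3}$, up to logarithms (Theorem 5.1).
3. On suitable meshes with $N$ unknowns, the scheme of [19] has error at most $C\exp(-bN^{1/7})$ in the control, the state, the adjoint and both fluxes (Theorem 5.2).
4. For a projected variant of that scheme, an adaptive loop reaches any small accuracy $\varepsilon$ in at most $|\log\varepsilon|^C$ steps, each with at most $|\log\varepsilon|^C$ unknowns (Theorem 6.1).

The last two results include $\alpha=0$. In both, the discrete problems use the cost $\max\{\alpha,\varepsilon^7\}$ for target accuracy $\varepsilon$, and they are assumed to be solved exactly.

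The main observation is that the slack of a constraint and a third order derivative of the adjoint are the imaginary and real parts of one generalized analytic function. Its sign property forces each small active arc to have a steeper arc nearby, and this can be repeated only logarithmically often.

Several tools are borrowed. Lewy [20] used complex analysis to count contact intervals in the Signorini problem. We use the similarity principle [22] quantitatively, as in [16], and a local analogue of the factorization of generalized Nevanlinna functions [9]. Danielli and Haj Ali [6] studied a related fourth order free boundary problem by monotonicity formulas. The termination argument for the adaptive loop is modelled on Clarkson's algorithm [4].

Sections 2 and 3 describe the problem and the scheme. Section 4 proves the bound on the switching structure, and Section 5 derives the a priori estimates. Section 6 treats the estimator and the adaptive loop, and Section 7 lists what remains open.

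Constants $C,c>0$ depend only on the domain, the initial mesh, the bounds, and the numbers $r_0,B$ in assumption (A) below. We write $X\lesssim Y$ for $X\le CY$.

## 2. The Neumann boundary control problem

Let $\Omega\subset\mathbb R^2$ be a bounded Lipschitz polygon with boundary $\Gamma$, and let $\mathcal L=-\Delta+1$. The norms of $H^s(D)$ and $L^\infty(D)$ are $\|\cdot\|_{s,D}$ and $\|\cdot\|_{\infty,D}$. For constants $u_a<u_b$ put $U_{ad}=\{v\in L^2(\Gamma):u_a\le v\le u_b\}$. For $0\le\alpha\le1$ the problem is

$$
\min_{u\in U_{ad}}\ \tfrac12\|y-y_d\|_{0,\Omega}^2+\tfrac\alpha2\|u\|_{0,\Gamma}^2,\qquad \mathcal Ly=f\ \text{in }\Omega,\quad \partial_ny=u+g\ \text{on }\Gamma. \tag{2.1}
$$

We assume throughout:

**(A)** The functions $f,y_d$ extend holomorphically to the $r_0$-neighbourhood of $\overline\Omega$ in $\mathbb C^2$. On each closed side, $g$ extends holomorphically, as a function of arc length, to the $r_0$-neighbourhood of that side in $\mathbb C$. All extensions are bounded by $B$.

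For $v\in L^2(\Gamma)$, let $y(v)$ and $z(v)$ solve

$$
\mathcal Ly=f,\quad \mathcal Lz=y-y_d\ \text{ in }\Omega,\qquad \partial_ny=v+g,\quad\partial_nz=0\ \text{ on }\Gamma. \tag{2.2}
$$

The operator $Sv=y(v)-y(0)$ from $L^2(\Gamma)$ to $L^2(\Omega)$ is injective, and $S^*Sv=(z(v)-z(0))|_\Gamma$. Hence (2.1) has a unique solution $u=u_\alpha$, also for $\alpha=0$. With $y=y(u)$ and $z=z(u)$, it is characterized by

$$
\langle\alpha u+z,v-u\rangle_\Gamma\ge0\qquad\forall v\in U_{ad}. \tag{2.3}
$$

For $\alpha>0$ this means $u=\Pi_{ad}(-z/\alpha)$, where $\Pi_{ad}$ is truncation to $[u_a,u_b]$. The fluxes are $\mathbf p=-\nabla y$ and $\mathbf q=-\nabla z$.

We use three standard facts. First, Green's formula gives

$$
\langle d,\Psi\rangle_\Gamma=(Sd,\mathcal L\Psi)_\Omega\qquad\text{for }\Psi\in H^2(\Omega)\text{ with }\partial_n\Psi=0. \tag{2.4}
$$

Second, by [14, 7] there is $t\in(3/2,7/4)$ such that $H^1$ solutions of the Neumann problem satisfy

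$$
\|\phi\|_{3/2,\Omega}\lesssim\|\mathcal L\phi\|_{0,\Omega}+\|\partial_n\phi\|_{0,\Gamma},\qquad
\|\phi\|_{t,\Omega}\lesssim\|\mathcal L\phi\|_{0,\Omega}+\|\partial_n\phi\|_{1/4,\Gamma}. \tag{2.5}
$$

In particular $y$ and $z$ are uniformly bounded, $\|z\|_{1,\Gamma}\lesssim1$, and

$$
\|u\|_{C^{1/2}(\Gamma)}\lesssim\|u\|_{1,\Gamma}\lesssim1/\alpha. \tag{2.6}
$$

For the third fact, call $D_r^+=\{|x|<r,\ x_2>0\}$ a *boundary half-disc* if, in suitable Cartesian coordinates, it lies in $\Omega$ and its diameter lies in $\Gamma$. On the diameter $\partial_n=-\partial_2$. Let $P$ be a polynomial of degree $n$ and $c_*$ a constant, both bounded by $M\ge1$ on the diameter. By the Cauchy–Kovalevskaya theorem and scaling, there is $r_1\in(0,1]$ such that for $r\le r_1$ the differential equations in (2.2) have a solution with Cauchy data

$$
y_*=0,\quad\partial_ny_*=P+g,\quad z_*=c_*,\quad\partial_nz_*=0. \tag{2.7}
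$$

This solution is holomorphic and bounded by $C^{n+1}M$ in the complex ball of radius $2r$.

## 3. The HDG discretization

All meshes $\mathcal T_h$ are conforming newest vertex bisection refinements of a fixed triangulation. Given a finite nonempty set $\Sigma$ and $0<\delta,\gamma\le1/2$, let $\mathcal T(\Sigma,\delta,\gamma)$ be obtained by bisecting until every triangle satisfies

$$
h_K\le\max\{\delta,\gamma\operatorname{dist}(K,\Sigma)\}.
$$

Each generation contains $O(\gamma^{-2}\#\Sigma)$ triangles that violate this condition. The total number of triangles created is bounded by a constant times the number marked [15]. Therefore

$$
\#\mathcal T(\Sigma,\delta,\gamma)\lesssim\gamma^{-2}\,\#\Sigma\,\log(1/\delta). \tag{3.1}
$$

Let $\mathbf V_h^k$, $W_h^k$ and $M_h^k$ be the discontinuous vector, scalar and edge polynomials of degree $k\ge1$. As in [19], set $\tau=h_K^{-1}$ on $\partial K$. The HDG solution for a source $F$ and a Neumann datum $G$ is the triple $(\mathbf p_h,y_h,\hat y_h)$ satisfying

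$$
(\mathbf p_h,\mathbf r)_{\mathcal T_h}-(y_h,\nabla\cdot\mathbf r)_{\mathcal T_h}+\langle\hat y_h,\mathbf r\cdot\mathbf n\rangle_{\partial\mathcal T_h}=0, \tag{3.2a}
$$

$$
(\nabla\cdot\mathbf p_h+y_h,w)_{\mathcal T_h}-\langle\mathbf p_h\cdot\mathbf n,\mu\rangle_{\partial\mathcal T_h}+\langle\tau(y_h-\hat y_h),w-\mu\rangle_{\partial\mathcal T_h}=(F,w)_\Omega+\langle G,\mu\rangle_\Gamma \tag{3.2b}
$$

for all $\xi=(\mathbf r,w,\mu)\in\mathbf V_h^k\times W_h^k\times M_h^k$.

Let $X_h$ be the space of triples satisfying (3.2a), with the inner product

$$
a(\xi,\xi')=(\mathbf r,\mathbf r')_\Omega+(w,w')_\Omega+\langle\tau(w-\mu),w'-\mu'\rangle_{\partial\mathcal T_h}
$$

and norm $\|\cdot\|_a$. The HDG solution is the Riesz representative in $X_h$ of the right side of (3.2b).

Testing (3.2a) with $\nabla w$ and using the inverse trace inequality gives $\|\nabla w\|_{0,\Omega}\lesssim k\|\xi\|_a$. With the trace inequality for piecewise $H^1$ functions we obtain

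$$
\|w\|_{1,\Omega}+\|\mu\|_{0,\Gamma}\lesssim k\|\xi\|_a\qquad\forall\xi\in X_h. \tag{3.3}
$$

Here and below, $H^1$ norms of discrete functions are taken elementwise.

For a control $v$, let $\xi_y(v)=(\mathbf p_h,y_h,\hat y_h)(v)$ be the HDG solution with data $(f,v+g)$. Let $\xi_z(v)=(\mathbf q_h,z_h,\hat z_h)(v)$ be the one with data $(y_h(v)-y_d,0)$. The scheme of [19] with cost $\beta>0$ reads

$$
u_h=\Pi_{ad}\big(-\hat z_h(u_h)/\beta\big). \tag{3.4}
$$

Since $a$ is symmetric, this is the optimality condition for minimizing $\frac12\|y_h(v)-y_d\|^2_{0,\Omega}+\frac\beta2\|v\|^2_{0,\Gamma}$ over $U_{ad}$. It therefore has exactly one solution. We always measure the error against the solution of (2.1) with the original $\alpha$:

$$
E=\|u-u_h\|_{0,\Gamma}+\|\mathbf p-\mathbf p_h\|_{0,\Omega}+\|y-y_h\|_{1,\Omega}+\|\mathbf q-\mathbf q_h\|_{0,\Omega}+\|z-z_h\|_{1,\Omega}.
$$

Powers of $k$ will be harmless, so a crude estimate suffices. Let $\Pi^o$ and $\Pi^\partial$ be the $L^2$ projections of degree $k$ on triangles and on edges.

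**Lemma 3.1.** *Let $v\in H^{1/4}(\Gamma)$ and $M=1+\|v\|_{1/4,\Gamma}$. Suppose that $\|\phi-\Pi^o\phi\|_{0,K}\le e$ for $\phi=y(v),z(v)$ and all $K$. Then the errors of $\xi_y(v)$ and $\xi_z(v)$ in the last four norms of $E$, and the error $\|z(v)-\hat z_h(v)\|_{0,\Gamma}$, are at most*

$$
Ck^6M(\#\mathcal T_h)^{1/2}e^\theta,
$$

*where $\theta>0$ depends only on $\Omega$.*

*Proof.* The triple $I\phi=(-\Pi^o\nabla\phi,\Pi^o\phi,\Pi^\partial\phi)$ lies in $X_h$. Put $\psi=\phi-\Pi^o\phi$. Integration by parts gives, for $\xi\in X_h$,

$$
a(I\phi,\xi)=(\mathcal L\phi,w)_\Omega+\langle\partial_n\phi,\mu\rangle_\Gamma+\langle(\nabla\psi-\Pi^o\nabla\psi)\cdot\mathbf n-\tau\psi,\,w-\mu\rangle_{\partial\mathcal T_h}.
$$

Choose $\theta\in(0,1/3]$ with $t'=(1-\theta)t>3/2$. Let $\hat\psi_K$ be the pull-back of $\psi|_K$ to the reference triangle. By the trace and inverse trace inequalities, the last term is at most $Ck(\sum_K\|\hat\psi_K\|_{t'}^2)^{1/2}\|\xi\|_a$.

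Scaling, (2.5) and the inverse inequality give $\|\hat\psi_K\|_t\lesssim k^4Mh_K^{1/2}$. Also $\|\hat\psi_K\|_0\lesssim e/h_K$. Interpolation yields $\|\hat\psi_K\|_{t'}\lesssim k^4Me^\theta$. This bounds $\|Iy(v)-\xi_y(v)\|_a$, and then $\|Iz(v)-\xi_z(v)\|_a$. The claim follows from (3.3) and the triangle inequality. ∎

## 4. The switching structure of the optimal control

In this section $0<\delta\le\min\{\alpha,1/2\}$, $L=\log(1/\delta)$ and $A=u_b-u_a$. On $\Gamma$ we consider the two pairs

$$
(w,v)=(-z-\alpha u_b,\ u_b-u)\qquad\text{and}\qquad(w,v)=(z+\alpha u_a,\ u-u_a).
$$

With $w^-=\max\{-w,0\}$, both satisfy

$$
v=\min\{A,\ w^-/\alpha\},\qquad |w+\alpha v|=|\alpha u+z|. \tag{4.1}
$$

We write $\mathcal Dw=w'''-w''-w'+w$ and $\zeta=x_1+ix_2$.

A *Nevanlinna function* is holomorphic in the upper half-plane with nonnegative imaginary part. It has the representation

$$
\mathcal N(\zeta)=a_0+a_1\zeta+\int_{\mathbb R}\Big(\frac1{s-\zeta}-\frac s{1+s^2}\Big)d\nu(s),\qquad a_0\in\mathbb R,\quad a_1\ge0,\quad\nu\ge0, \tag{4.2}
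$$

where $\operatorname{Im}\mathcal N(i)=a_1+\int(1+s^2)^{-1}d\nu$. On an interval that carries no mass, $\mathcal N$ is real, analytic and nondecreasing.

### 4.1. Auxiliary results

Let $D_{16R}^+$ be a boundary half-disc with $c\delta^4\le R\le r_1/16$, and let $(w,v)$ be either pair.

**Lemma 4.1.** *There is a function $Z$, continuous on $\overline{D_{8R}^+}$ and smooth inside, such that*

$$
2\bar\partial Z=-\overline Z\ \text{ in }D_{8R}^+,\qquad Z=-2\mathcal Dw+iv\ \text{ on the diameter}.
$$

*Moreover $|Z|\le\delta^{-C}$, $|Z(\zeta)-Z(x_1)|\le\delta^{-C}x_2^{1/2}$ and $\|w\|_{C^3([-8R,8R])}\le\delta^{-C}$.*

*Proof.* For the first pair, take (2.7) with $P=u_b$ and $c_*=-\alpha u_b$, and set $(Y,W)=(y_*-y,z_*-z)$. For the second pair, use $u_a$ and the opposite sign. In both cases

$$
\mathcal LY=0,\quad\mathcal LW=Y,\qquad\text{and}\qquad W=w,\quad\partial_2W=0,\quad\partial_2Y=-v\ \text{ on the diameter}.
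$$

By (2.6) and Schauder estimates, the norms of $Y$ in $C^{1,1/2}$, of $W$ in $C^{3,1/2}$, and of $x_2^{1/2}\nabla^2Y$ in $L^\infty$ are at most $\delta^{-C}$ on $D_{8R}^+$. Put

$$
X=2(1-\partial_1^2)W+x_2\partial_2Y,\qquad Z=\partial_1X-X-i\partial_2X.
$$

Then $\mathcal LX=2(1-\partial_1^2)Y-2\partial_2^2Y=0$. Hence

$$
(\partial_1+i\partial_2)Z=X-\partial_1X-i\partial_2X=-\overline Z.
$$

On the diameter, $X=2(w-w'')$ and $\partial_2X=-v$, which gives the boundary values of $Z$. The bounds follow from those for $Y$ and $W$. ∎

**Lemma 4.2.** *Suppose that $v>\delta$ somewhere in $(-R,R)$. Then there are $O(L)$ points $\zeta_j\in\mathbb C$, a Nevanlinna function $\mathcal N\not\equiv0$, and real functions $\phi,G$ on $(-2R,2R)$ with $\|\phi\|_{C^{3/4}}\lesssim1$, such that the following holds at all points $x\ne\zeta_j$ of that interval. The function $\mathcal N$ is continuous up to the axis, $G>0$, and*

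$$
-2\mathcal Dw+iv=e^\phi G\,\mathcal N,\qquad\Big|\frac{G'(x)}{G(x)}\Big|\le\frac{CL}R+\sum_j\frac1{|x-\zeta_j|}.
$$

*Proof.* Let $b=-\overline Z/(2Z)$ where $Z\neq0$ in $D_{8R}^+$, and $b=0$ elsewhere in the upper half-plane. Extend it by $b(\bar\zeta)=\overline{b(\zeta)}$. The Cauchy transform $\phi=(\pi\zeta)^{-1}*b$ satisfies $\bar\partial\phi=b$, is real on the axis, and is bounded in $C^{3/4}$. Thus $F=e^{-\phi}Z$ is holomorphic, and $\operatorname{Im}F\ge0$ on the diameter. By Lemma 4.1, $|F|\le\delta^{-C}$, and $|F(\zeta_0)|\ge\delta^C$ at some $\zeta_0\in D_{2R}^+$ with $\operatorname{Im}\zeta_0\ge\delta^C$.

For $n\ge1$ let $\vartheta_n=\arg(F+i/n)\in(0,\pi)$ on the diameter, and set

$$
\mathcal N_n(\zeta)=\exp\Big(\frac1\pi\int_{-8R}^{8R}\frac{\vartheta_n(s)}{s-\zeta}\,ds\Big),\qquad G_n=\frac{F+i/n}{\mathcal N_n}.
$$

The argument of $\mathcal N_n$ is the Poisson integral of $\vartheta_n$, so $\mathcal N_n$ is a Nevanlinna function. Splitting the integral at $s=x_1$ shows that $|\mathcal N_n|^{\pm1}\lesssim R/x_2$ in $D_{8R}^+$.

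Near the diameter, $\log G_n$ is holomorphic and its imaginary part tends to zero. By reflection, $G_n$ extends to the disc $D_{8R}$, is positive on the diameter, and satisfies $|G_n|\le\delta^{-C}R/|x_2|$. On $|\zeta|=r$ we have $|\zeta^2-r^2|=2r|x_2|$. The maximum principle for $(\zeta^2-r^2)G_n$ with $r=15R/2$ therefore gives $|G_n|\le\delta^{-C}$ in $D_{7R}$.

Along a subsequence, $\mathcal N_n\to\mathcal N$ and $G_n\to G$. Then $F=G\mathcal N$, $G\ge0$ on the axis, and $|G(\zeta_0)|\ge\delta^C$. By Jensen's formula, $G$ has $O(L)$ zeros $\zeta_j$ in $D_{5R}$, counted with multiplicity.

The function $G_0=G/\prod_j((\zeta-\zeta_j)/R)$ has no zeros in $D_{5R}$. It is bounded there by $\delta^{-C}$, by the maximum principle in $D_{6R}$, and $|G_0(\zeta_0)|\ge\delta^C$. Harnack's inequality and the gradient estimate for the positive harmonic function $CL-\log|G_0|$ give $|G_0'/G_0|\lesssim L/R$ in $D_{2R}$. ∎

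Call an interval $I\subset\Gamma$ with $|I|\le1$ *good* if each of the two pairs satisfies

$$
-2\mathcal Dw+iv=\rho\,\mathcal N,\qquad|\log\rho(x)-\log\rho(x')|\le C_1\big(|x-x'|/|I|\big)^{3/4}\qquad\text{on }I. \tag{4.3}
$$

Here $\rho>0$, and $\mathcal N\not\equiv0$ is a Nevanlinna function that is continuous up to $I$. Both may depend on the pair. The constant $C_1$ is fixed in the proof of Theorem 4.1.

We study good intervals by rescaling. Consider a sequence of problems with costs $\alpha_n>0$, good intervals $I_n$, pairs $(w_n,v_n)$, points $x_n\in I_n$, and scales $r_n$ such that $\operatorname{dist}(x_n,\partial I_n)/r_n\to\infty$. Define

$$
\tilde w_n=\frac{w_n(x_n+r_n\,\cdot)}{M_n},\qquad\tilde v_n=\frac{r_n^3v_n(x_n+r_n\,\cdot)}{M_n},\qquad\tilde{\mathcal N}_n=\frac{\rho_n(x_n)r_n^3\mathcal N_n(x_n+r_n\,\cdot)}{M_n},
$$

where $M_n$ is chosen so that $\max_{[-1,1]}|\tilde w_n|+|\tilde{\mathcal N}_n(i)|=1$. Then

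$$
\tilde v_n=\min\{\tilde A_n,\ \tilde w_n^-/\tilde\alpha_n\},\qquad\tilde\alpha_n=\alpha_n/r_n^3,\quad\tilde A_n=r_n^3A/M_n. \tag{4.4}
$$

**Lemma 4.3.** *Along a subsequence, $\tilde w_n\to w$ in $C^1_{loc}(\mathbb R)$ and $\tilde v_n\to v$ weakly as locally finite measures. The limits satisfy*

$$
-2w'''+iv=\mathcal N\quad\text{on }\mathbb R \tag{4.5}
$$

*in the sense of distributions, for a Nevanlinna function $\mathcal N$. They do not both vanish on any open interval. If $\tilde\alpha_n\ge1$, then $\tilde w_n\to w$ in $C^3_{loc}$.*

*Proof.* By (4.2), the representing measures of $\tilde{\mathcal N}_n$ are locally bounded. A subsequence of $\tilde{\mathcal N}_n$ converges to some $\mathcal N$, and the boundary values converge weakly in $H^{-2/3}_{loc}$. The rescaled weights $\rho_n(x_n+r_n\cdot)/\rho_n(x_n)$ tend to $1$ in $C^{3/4}_{loc}$, hence as multipliers of $H^{-2/3}_{loc}$.

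The lower order terms of $\mathcal D$ acquire positive powers of $r_n\to0$. Thus $\tilde w_n$ is bounded in $H^{7/3}_{loc}$, which embeds compactly in $C^1_{loc}$. This gives (4.5), and the normalization passes to the limit. If $w$ and $v$ vanished on an interval, then $\mathcal N\equiv0$ and $w\equiv0$, contrary to the normalization.

If $\tilde\alpha_n\ge1$, the $\tilde v_n$ are locally uniformly Lipschitz by (4.4). Then $\operatorname{Im}\tilde{\mathcal N}_n$ is bounded in $C^{3/4}_{loc}$. By Privalov's theorem so is the real part, and $\tilde w_n$ is bounded in $C^{3,3/4}_{loc}$. ∎

The next lemma is a Liouville theorem for the limits with $\tilde\alpha_n=1$.

**Lemma 4.4.** *Let $0\le\tilde A\le\infty$, and let $w\in C^3(\mathbb R)$ and $v=\min\{\tilde A,w^-\}$ satisfy (4.5). Suppose that $w(0)=0$, that $w'$ has a zero, and that $\lambda=w+v$ is globally Lipschitz. Then $w\equiv0$.*

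*Proof.* By (4.2), $\int v/(1+x^2)<\infty$. So $v$ and $w=\lambda-v$ are tempered. The boundary value of $\mathcal N$ has Fourier support in $[0,\infty)$. Since $w$ and $v$ are real, $\hat v=2|\xi|^3\hat w$ for $\xi\ne0$.

Let $\mathcal K$ be the kernel with symbol $(1+2|\xi|^3)^{-1}$. It is even, has integral one, and satisfies $|\mathcal K(x)|\lesssim(1+|x|)^{-4}$. The difference $\mathcal K*\lambda-w$ has Fourier support in $\{0\}$, so

$$
v=\bar v+\lambda-\mathcal K*\lambda
$$

with a polynomial $\bar v$. The function $\lambda-\mathcal K*\lambda$ is bounded and $\int v/(1+x^2)<\infty$. Hence $\bar v$ is constant.

Let $\chi_T=\chi(\cdot/T)$ for $T\ge1$, where $0\le\chi\le1$ is smooth, equals $1$ on $[-1,1]$, and is supported in $[-2,2]$.

Suppose first that $0<\bar v<\tilde A$. We have $v=0$ where $\lambda>0$, and $v=\tilde A$ where $\lambda<0$. Therefore

$$
\lambda(\mathcal K*\lambda-\lambda)=\lambda(\bar v-v)\ge c_0|\lambda|,\qquad c_0=\min\{\bar v,\tilde A-\bar v\}.
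$$

Multiply by $\chi_T^2$, integrate, and symmetrize in the two variables. Since the symbol of $\mathcal K$ is at most one,

$$
c_0\int\chi_T^2|\lambda|\le\frac12\iint|\mathcal K(x-s)|\,(\chi_T(x)-\chi_T(s))^2\,|\lambda(x)||\lambda(s)|\,ds\,dx.
$$

The integrand vanishes unless one variable lies in $[-2T,2T]$. For $|x|\le2T$, the integral in $s$ is bounded by a multiple of

$$
|\lambda(x)|\int(1+|r|)^{-4}\min\{1,r^2/T^2\}(T+|r|)\,dr=|\lambda(x)|\,O(1/T).
$$

So $m(T)=\int_{-T}^T|\lambda|$ satisfies $m(T)\le C'T^{-1}m(2T)$ with $C'$ independent of $T$. As $m(T)=O(T^2)$, three iterations give $m(T)=O(1/T)$. Hence $\lambda=0$ and $v=\bar v>0$, which contradicts $v(0)=0$.

Thus $\bar v\le0$ or $\bar v\ge\tilde A$, and $v-\bar v$ has one sign. The symbol of $I-\mathcal K*$ is $2|\xi|^3/(1+2|\xi|^3)$, so $|\chi_T-\mathcal K*\chi_T|\lesssim T^{-3}(1+|x|/T)^{-4}$. Consequently

$$
\int\chi_T(v-\bar v)=\int\lambda\,(\chi_T-\mathcal K*\chi_T)=O(1/T).
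$$

It follows that $v$ is constant, so $v=0$. Then $\mathcal N$ is affine and $w=\lambda$ is a Lipschitz polynomial. Since both $w$ and $w'$ have zeros, $w\equiv0$. ∎

### 4.2. The number of active arcs

Let $I$ be a good interval and $\ell=\alpha^{1/3}$. An *active arc* is a component of $\{x\in I:\alpha u+z\ne0\}$. Equivalently, it is a component of $\{w>0\}$ for one of the pairs. Its *slope* is $\sigma(J)=\sup_J|z'|$.

**Lemma 4.5.** *There is $\kappa_0>0$ such that each $w$ has at most four zeros in any interval $T\subset I$ with $|T|\le\kappa_0\min\{\ell,\operatorname{dist}(T,\partial I)\}$.*

*Proof.* Otherwise there is a sequence of counterexamples with $\kappa_0\to0$. Rescale so that the first of five zeros is $0$ and the last is $1$. Then $\tilde\alpha_n\to\infty$. By Lemma 4.3 and (4.4), $v=0$ and $\mathcal N$ is affine. So $w$ is a nonzero polynomial of degree at most four.

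At most four of the five zeros converge to any one point. By Rolle's theorem and $C^3$ convergence, $w$ has five zeros counted with multiplicity. This is impossible. ∎

**Lemma 4.6.** *There is an integer $n_0$ with the following property. Let $J$ be an active arc with $\operatorname{dist}(J,\partial I)\ge n_0\max\{|J|,\ell\}$. Then there is an active arc $J'$, separated from $J$ by at most $n_0$ active arcs, such that*

$$
\sigma(J')\ge(1+1/n_0)\,\sigma(J).
$$

*Proof.* Suppose that $J_n$ is a counterexample for $n_0=n$. Take the pair with $w_n>0$ on $J_n$. After passing to a subsequence, one of two cases occurs.

*Case 1: $|J_n|/\ell_n$ is bounded.* Rescale about an endpoint of $J_n$ with $r_n=\ell_n$, and assume $\tilde A_n\to\tilde A\in[0,\infty]$. The limit satisfies $v=\min\{\tilde A,w^-\}$, $w(0)=0$ and $w\not\equiv0$. Its derivative has a zero, by Rolle's theorem on $J_n$. By Lemma 4.4, $w'$ is unbounded on $\{w+v\ne0\}$.

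The rescaled slopes of the $J_n$ are bounded. Choose a point of $\{w+v\ne0\}$ where $|w'|$ exceeds twice their supremum. For large $n$ this point lies in an active arc. By Lemma 4.5, boundedly many active arcs separate that arc from $J_n$. This is a contradiction.

*Case 2: $|J_n|/\ell_n\to\infty$.* Rescale $J_n$ to $(0,1)$, so that $\tilde\alpha_n\to0$. In the limit $w(0)=w(1)=0$, and on $(0,1)$ we have $w\ge0$, $v=0$ and $w\not\equiv0$. There $\mathcal N$ is nondecreasing, so $w''$ is concave by (4.5). The rescaled slopes converge to $\sigma=\max_{[0,1]}|w'|>0$. We claim that, after reflecting about $1/2$ if necessary,

$$
w'(1)=-\sigma,\qquad w''(1-)<0. \tag{4.6}
$$

If $\sigma$ is attained at an endpoint, the first assertion is clear. Otherwise we may assume $w'(s)=\sigma$ at an interior point $s$. Then $w'''(s)\le0$, so $w'$ is concave on $[s,1]$. Hence

$$
0\ge\int_s^1w'\ge\tfrac12(1-s)\big(\sigma+w'(1)\big),
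$$

which gives $w'(1)=-\sigma$.

The function $w'$ is analytic and nonconstant in $(0,1)$ and minimal at $1$. So $w''$ is negative at points arbitrarily close to $1$. If $w''(1-)\ge0$, concavity would make $w''$ strictly increasing on $(0,1)$. Then $0=\int_0^1w'<\frac12(w'(0)+w'(1))\le0$. This proves (4.6).

For large $n$, $\tilde w_n$ is strictly decreasing in a fixed neighbourhood of $1$. By (4.4), $\tilde v_n$ is nondecreasing there. Since it is bounded in $L^1$, it is uniformly bounded in a smaller neighbourhood. Thus $v$ is bounded near $1$. The $L^2$ bound for the Hilbert transform and (4.5) give $w'''\in L^2$ near $1$, so $w''$ is continuous there.

By (4.6), there is now a point $x'>1$ in the smaller neighbourhood with $w(x')<0$ and $w'(x')<-\sigma$. We have $\tilde w_n^-(x')/\tilde\alpha_n\to\infty$, while $\tilde v_n(x')$ stays bounded. By (4.4), $\tilde w_n^-(x')/\tilde\alpha_n>\tilde A_n$ for large $n$. So $x'$ lies in an active arc of the other bound. This arc is adjacent to $J_n$, by monotonicity, and the ratio of their slopes stays above a number greater than one. This is again a contradiction. ∎

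We can now prove the main structural result.

**Theorem 4.1.** *Assume (A), $0<\alpha\le1$ and $0<\delta\le\min\{\alpha,1/2\}$. There is a set $\Sigma\subset\Gamma$ containing the corners, with*

$$
\#\Sigma\lesssim\log^4(1/\delta),
$$

*such that on each component of $\Gamma\setminus\Sigma$ at least one of the inequalities*

$$
|u-u_a|\le\delta,\qquad|u-u_b|\le\delta,\qquad|\alpha u+z|\le\delta \tag{4.7}
$$

*holds throughout.*

*Proof.* It suffices to cover $\Gamma$ by $O(L^4)$ arcs that satisfy (4.7). By (2.6), $u$ varies by at most $\delta$ on an arc of length $c\delta^4$. On such a *tiny* arc either $u$ attains a bound or $\alpha u+z=0$. So tiny arcs satisfy (4.7).

Remove a tiny arc about each corner. Cover the rest by $O(L)$ intervals $(-R,R)$ as in Section 4.1. It remains to cover each of these by $O(L^3)$ suitable arcs. If $v\le\delta$ on $(-R,R)$ for one of the pairs, the interval itself is suitable.

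Otherwise apply Lemma 4.2 to both pairs, and put

$$
\Phi(x)=CL/R+\sum_j|x-\zeta_j|^{-1},
$$

where the sum contains the points of both. On the interval $I_x$ with centre $x$ and length $1/\Phi(x)$, we have $\frac23\Phi(x)\le\Phi\le2\Phi(x)$. Hence $I_x$ is good, with $\rho=e^\phi G$ and a fixed constant $C_1$.

Remove a tiny arc centred at each $\operatorname{Re}\zeta_j$. What remains of $(-R,R)$ has $O(L)$ components, and the integral of $\Phi$ over it is $O(L^2)$. It is therefore covered by the middle thirds of $O(L^2)$ good intervals. We finish by covering the middle third $I'$ of a good interval $I$ by $O(L)$ suitable arcs.

If $\ell>|I|/(3n_0)$, then $I'$ meets $O(1)$ active arcs by Lemma 4.5, and we are done. Otherwise let $J\subset I'$ be an active arc with $\sigma(J)\ge\delta$. Apply Lemma 4.6 repeatedly, as long as the current arc lies in $I'$ and has length at most $|I|/(3n_0)$. All slopes are at most $\delta^{-C}$ by Lemma 4.1, so this stops after $O(L)$ steps.

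Thus $O(L)$ active arcs separate $J$ from an endpoint of $I'$, or from one of the at most $3n_0$ arcs longer than $|I|/(3n_0)$. There are consequently $O(L)$ such arcs $J$. Add to them the at most two active arcs that cross an endpoint of $I'$. On each selected arc, $u$ equals a bound. Every other active arc in $I'$ has slope below $\delta$, and $w$ vanishes at its ends. Hence $|\alpha u+z|\le\delta$ between the selected arcs. ∎

## 5. A priori error estimates

### 5.1. Auxiliary results

We first show that the solution is analytic within one regime, with constants independent of $\alpha$.

**Lemma 5.1.** *Let $D_{2r}^+$ be a boundary half-disc with $2r\le r_1$. Let $\tilde y,\tilde z$ be bounded by $M\ge1$ and satisfy (2.2) in $D_{2r}^+$ and on its diameter. Suppose that the control there is either a polynomial of degree $n$ bounded by $M$, or equal to $-\tilde z/\alpha$, in which case put $n=0$. Then*

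$$
|\nabla^j\tilde y|+|\nabla^j\tilde z|\le MC^{n+j+1}j!\,r^{-j-2}\quad\text{in }D_r^+,\qquad j\ge0.
$$

*Proof.* Subtract the solution (2.7) with $c_*=0$, taking $P$ to be the polynomial in the first case and $0$ in the second. The difference satisfies

$$
\mathcal LY=0,\quad\mathcal LW=Y,\qquad\partial_nW=0,\quad\partial_nY=-bW,\qquad b\in\{0,1/\alpha\}.
$$

It is smooth up to the diameter. Let $\chi$ be a radial cut-off with transition width $s$. Then $\partial_n(\chi^4W)=0$, and Green's formula gives $(Y,\mathcal L(\chi^4W))=-b\int_\Gamma\chi^4W^2\le0$. Expand this inequality, and also test $\mathcal LW=Y$ with $\chi^2W$. With $L^2$ norms on the support of $\chi$, we get

$$
\|\chi^2Y\|\lesssim s^{-1}\|\chi\nabla W\|+s^{-2}\|W\|,\qquad\|\chi\nabla W\|^2\lesssim\|\chi^2Y\|\|W\|+s^{-2}\|W\|^2.
$$

Hence $s^2\|\chi^2Y\|+s\|\chi\nabla W\|\lesssim\|W\|$, independently of $b$.

Tangential derivatives solve the same system. Iterating on $j+1$ nested half-discs with $s\simeq r/(j+1)$ gives

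$$
\|\partial_1^jW\|_{0,D^+_{3r/2}}+r^2\|\partial_1^jY\|_{0,D^+_{3r/2}}\le C^{j+1}j!\,r^{-j}\|W\|_{0,D_{2r}^+}.
$$

Even normal derivatives are given by

$$
\partial_2^{2i}Y=(1-\partial_1^2)^iY,\qquad\partial_2^{2i}W=(1-\partial_1^2)^iW-i(1-\partial_1^2)^{i-1}Y.
$$

Odd ones follow by interpolation on $(-r,r)\times(0,r)$. Sobolev embedding completes the proof. ∎

The corresponding estimate on interior discs is classical.

**Lemma 5.2.** *Let $\delta$ and $\Sigma$ be as in Theorem 4.1. There is $c_1\in(0,1/2]$ with the following property. Let $T\subset\overline\Omega$ be a triangle or a boundary segment with*

$$
\delta\le\operatorname{diam}T\le c_1\operatorname{dist}(T,\Sigma).
$$

*Then $y$ and $z$, and also $u$ if $T\subset\Gamma$, are within $C\delta/\alpha^2$ in $L^\infty(T)$ of polynomials of degree at most $C\log(1/\delta)$.*

*Proof.* Let $I$ be a component of $\Gamma\setminus\Sigma$. If $u$ is within $\delta$ of a bound on $I$, let $\tilde u$ equal that bound on $I$ and $u$ elsewhere. Otherwise set

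$$
\tilde u=u-(\alpha+S^*S)^{-1}\big(1_I(\alpha u+z)\big),
$$

so that $\alpha\tilde u+z(\tilde u)=0$ on $I$. In both cases $\|u-\tilde u\|_{0,\Gamma}\lesssim\delta/\alpha$. By (2.5), $y(\tilde u)$ and $z(\tilde u)$ are uniformly within $C\delta/\alpha$ of $y$ and $z$. Lemma 5.1 applies to them over $I$.

Since $\Sigma$ contains the corners, $T$ lies in the inner half of an interior disc, or of a half-disc over one such $I$, whose radius is comparable to $\operatorname{dist}(T,\Sigma)$. For small $c_1$, the Taylor polynomials of degree $j$ have error at most $C\delta^{-2}2^{-j}$ on $T$. This proves the claim for $y$ and $z$. The claim for $u$ follows from (4.7). ∎

### 5.2. The regularization error

**Theorem 5.1.** *Assume (A). For $0\le\alpha\le\beta\le1$ with $\beta>0$,*

$$
\|u_\alpha-u_\beta\|_{0,\Gamma}\lesssim\beta^{1/6}\log^4(2/\beta),\qquad\|y(u_\alpha)-y(u_\beta)\|_{0,\Omega}\lesssim\beta^{2/3}\log^4(2/\beta).
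$$

*Proof.* Let first $\beta/2\le\alpha\le\beta$. Put $d=u_\alpha-u_\beta$ and $L=\log(2/\beta)$. We claim that every segment $T=(a_1,a_2)$ of a side satisfies

$$
\Big|\int_Td\,\Big|\lesssim\|Sd\|_{0,\Omega}^{1/2}. \tag{5.1}
$$

Let $\chi$ be a smooth cut-off equal to $1$ on $[0,1/2]$ and to $0$ on $[1,\infty)$. For $a_1<x_1<a_2$, $x_2\ge0$ and $0<s\lesssim1$, define

$$
\Psi=\prod_{r\in\{x_1-a_1,\ a_2-x_1\}}\chi\Big(\frac{x_2}{cr}\Big)\Big(1-\chi\Big(\frac rs\Big)\Big),
$$

and set $\Psi=0$ elsewhere. For small $c$ its support lies in a thin triangle in $\overline\Omega$. We have $\partial_n\Psi=0$ and $\|\mathcal L\Psi\|_{0,\Omega}\lesssim1/s$. Moreover $\Psi|_\Gamma=1_T$ outside a set of length $2s$. Since $d$ is bounded, (2.4) gives $|\int_Td|\lesssim s+\|Sd\|_{0,\Omega}/s$. Optimizing in $s$ proves (5.1).

Apply Theorem 4.1 to $u_\beta$ with $\delta=(\beta/2)^4$. Divide $\Gamma$ into $O(L^5)$ segments, each of which either satisfies the hypothesis of Lemma 5.2 or has length $O(\delta)$. By that lemma and (2.6), $u_\beta$ is uniformly within $C\beta$ of a bounded piecewise polynomial of degree $O(L)$. Its total variation is $O(L^6)$. The same holds for $u_\alpha$. Integration by parts on each side and (5.1) give

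$$
|\langle u_\alpha,d\rangle_\Gamma|+|\langle u_\beta,d\rangle_\Gamma|\lesssim\beta+L^6\|Sd\|_{0,\Omega}^{1/2}. \tag{5.2}
$$

Adding the two inequalities (2.3) gives $\|Sd\|_{0,\Omega}^2\le(\beta-\alpha)\langle u_\beta,d\rangle_\Gamma$. With (5.2) this yields $\|Sd\|_{0,\Omega}\lesssim\beta^{2/3}L^4$. Using (5.2) once more, $\|d\|_{0,\Gamma}^2\lesssim\beta^{1/3}L^8$.

For general $\alpha>0$, sum these bounds over dyadic values of the cost. They also show that $u_{2^{-j}\beta}$ is a Cauchy sequence. Its limit satisfies (2.3) with $\alpha=0$, so it equals $u_0$. ∎

### 5.3. Exponential convergence

**Theorem 5.2.** *Assume (A). Let $0\le\alpha\le1$, $0<\varepsilon\le1/2$, $L=\log(1/\varepsilon)$ and $\beta=\max\{\alpha,\varepsilon^7\}$. There are a mesh with $O(L^5)$ triangles and a degree $k=O(L)$ for which the solution of (3.4) satisfies $E\lesssim\varepsilon$. In terms of the number $N$ of unknowns,*

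$$
E\le C\exp(-bN^{1/7}),
$$

*where $C,b>0$ do not depend on $\alpha$. The mesh depends on the data, $\alpha$ and $\varepsilon$.*

*Proof.* By Theorem 5.1 and (2.5), replacing $u_\alpha$ by $u_\beta$ changes $E$ by $O(\varepsilon^{7/6}L^4)$. So we may assume $\alpha=\beta$.

Take $\delta=\varepsilon^\nu$ with $\nu=7+16/\theta$, the set $\Sigma$ of Theorem 4.1, and the mesh $\mathcal T(\Sigma,\delta,c_1)$. By (3.1) it has $O(L^5)$ triangles. Let $k$ be the degree in Lemma 5.2. On triangles with $h_K>\delta$ use that lemma, and on the others use Poincaré's inequality. Lemma 3.1 then applies to $v=u$ with $M\lesssim1/\beta$ and $e\lesssim\delta/\beta^2$. Enlarging $\nu$ by $7$, we have $e^\theta\lesssim\varepsilon^{16}$.

Add (2.3) and the variational inequality of (3.4). The symmetry of $a$ gives

$$
\beta\|u-u_h\|_{0,\Gamma}^2+\|y_h(u)-y_h(u_h)\|_{0,\Omega}^2\le\langle z-\hat z_h(u),u_h-u\rangle_\Gamma.
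$$

Hence $\|u-u_h\|_{0,\Gamma}\le\beta^{-1}\|z-\hat z_h(u)\|_{0,\Gamma}$. By (3.3), changing the control from $u$ to $u_h$ changes the other terms of $E$ by at most $Ck^2\|u-u_h\|_{0,\Gamma}$. Therefore

$$
E\lesssim k^8\beta^{-2}L^{5/2}\varepsilon^{16}\lesssim\varepsilon.
$$

Finally $N\lesssim k^2\#\mathcal T_h\lesssim L^7$. ∎

## 6. The a posteriori error estimator and the adaptive algorithm

We now construct meshes without knowing $\Sigma$. Let $\varepsilon$ be small, and put

$$
L=\log(1/\varepsilon),\qquad\beta=\max\{\alpha,\varepsilon^7\},\qquad m=\lceil L^2\rceil,\qquad k=m^2.
$$

A *segment* is obtained from a side of $\Omega$ by repeated halving. It is *long* if its length exceeds $\varepsilon^{12}$, and *short* otherwise. Only long segments are halved. We use partitions $\mathcal P$ of $\Gamma$ into segments such that neighbours on a side differ in length by a factor of at most two.

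The initial partition is the coarsest one in which every long $Q$ satisfies $|Q|\le c_2\operatorname{dist}(Q,\text{corners})$. Here $c_2=c_2(\Omega)$ is so small that the half-disc of radius $16|Q|$ centred at the midpoint of $Q$ is a boundary half-disc. This partition has $O(L)$ segments. We write $Q^*$ and $Q^{**}$ for $Q$ enlarged by one and by two neighbours in each direction.

Let $\Pi$ be the $L^2(\Gamma)$ projection onto piecewise polynomials of degree $k$ on $\mathcal P$. On the mesh $\mathcal T(\Sigma_{\mathcal P},e^{-m},1/L)$, where $\Sigma_{\mathcal P}$ is the set of endpoints of the segments, we solve

$$
u_h=\Pi_{ad}\big(-\Pi\hat z_h(\Pi u_h)/\beta\big). \tag{6.1}
$$

Equivalently, $u_h$ is the unique minimizer of $\frac12\|y_h(\Pi v)-y_d\|_{0,\Omega}^2+\frac\beta2\|v\|_{0,\Gamma}^2$ over $U_{ad}$. The discrete state and adjoint are $\xi_y(\Pi u_h)$ and $\xi_z(\Pi u_h)$.

The indicator measures how far $u_h$ is from a single regime. For a long segment $Q$, define $P_Q$ as follows.

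- If $u_h$ attains a bound on $Q^*$, then $P_Q$ is whichever of the constants $u_a,u_b$ is closer to $u_h$ in $L^1(Q^{**})$.
- Otherwise $P_Q$ is the $L^2(Q^{**})$ projection of $u_h$ onto polynomials of degree $m$.

We set

$$
\eta_Q=|Q|\,\|u_h-P_Q\|_{L^1(Q^{**})}.
$$

Step $j=1,2,\dots$ of the adaptive algorithm consists of the following.

- **SOLVE** (6.1).
- **ESTIMATE.** Compute $\eta_Q$ for all long segments. Stop if all $\eta_Q\le\varepsilon^5$.
- **MARK** the $j$ long segments with the largest indicators, or all of them if there are fewer.
- **REFINE.** Halve the marked segments, and then those needed to restore the condition on neighbours.

### 6.1. Auxiliary results

Until Theorem 6.1, $u,y,z$ denote the exact solution with cost $\beta$. A quantity is *negligible* if it is $O(\varepsilon^n)$ for every $n$, uniformly in $\beta$ and $\mathcal P$. We write $X\preceq Y$ if $X\le L^CY$ up to a negligible term. All segments have length at least $\varepsilon^{12}/2$. So negligible terms remain negligible when they are summed over $\mathcal P$ or divided by powers of $|Q|$. Polynomial inverse inequalities, and the norms of $\Pi$ in $L^1$ and $L^\infty$, cost only factors $L^C$.

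Put $\bar u=\Pi u_h$, $\bar z=z(\bar u)$ and $R=(I-\Pi)\bar z$. Define

$$
\mathcal E^2=\|S(\bar u-u)\|_{0,\Omega}^2+\beta\|u_h-u\|_{0,\Gamma}^2,\qquad\mathcal E_Q=\|S(\bar u-u)\|_{0,Q^{**}\times(0,|Q|)}.
$$

The boxes have bounded overlap, so $\sum_{Q\text{ long}}\mathcal E_Q^2\lesssim\mathcal E^2$.

The HDG errors for the fixed control $\bar u$ are negligible. Indeed, $\|\bar u\|_{1/4,\Gamma}$ and $\#\mathcal T_h$ are at most $\varepsilon^{-C}$. On triangles with $h_K>e^{-m}$, Lemma 5.1 bounds the Taylor error by $e^{Cm}(C/L)^k$. On the others, Poincaré's inequality gives $O(e^{-m})$. Lemma 3.1 thus applies with $e=O(e^{-m})$.

Let $\delta=e^{-cm}$, with $c$ so small that the degree in Lemma 5.2 is at most $m$. Let $16Q$ be the concentric dilate of $Q$, which contains $Q^{**}$. Call $Q$ *regular* if $16Q$ lies in a side, $u$ and $z$ are within $\sqrt\delta$ of polynomials of degree $m$ on $16Q$, and

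$$
\max_{16Q}|u-u_*|\le2\min_{16Q}|u-u_*|+\sqrt\delta\qquad\text{for }u_*=u_a,u_b. \tag{6.2}
$$

Call $Q$ *singular* otherwise. These notions do not depend on $\mathcal P$.

**Lemma 6.1.** *There are at most $L^C$ singular segments in all generations together.*

*Proof.* Let $\Sigma$ be given by Theorem 4.1, so that $\#\Sigma\lesssim m^4$. There are $O(L)$ generations. In each of them, $16Q$ violates the hypothesis of Lemma 5.2 for $O(\#\Sigma)$ segments. Every other segment $Q$ lies in one of $O(L\#\Sigma)$ maximal segments $T$ for which $16T$ satisfies it.

Let $P$ approximate $u$ on $16T$, with error $C\delta/\beta^2\le\sqrt\delta/3$. Suppose that $P-u_*$ vanishes identically, or that all its complex roots are at distance at least $Cm|Q|$ from $Q$. Then $\max_{16Q}|P-u_*|\le2\min_{16Q}|P-u_*|$, and (6.2) follows. This excludes $O(m^2)$ segments per generation in each $T$. ∎

**Lemma 6.2.** *Let $Q$ be long and $h=|Q|$. Then*

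$$
|\langle\varphi,\bar u-u\rangle_\Gamma|\lesssim h\|\varphi''\|_\infty\,\mathcal E_Q\quad\text{for }\varphi\in W^{2,\infty}(\mathbb R)\text{ supported in }Q^{**}, \tag{6.3}
$$

$$
\|(I-\Pi)(z-\bar z)\|_{\infty,Q}\preceq h\,\mathcal E. \tag{6.4}
$$

*Moreover there is a polynomial $P$ of degree $k$ such that*

$$
\|R\|_{\infty,Q^*}+\|\bar z-P\|_{\infty,Q^*}+h^2\|(\bar z-P)''\|_{\infty,Q^*}\preceq h\,\eta_Q. \tag{6.5}
$$

*Proof.* For (6.3), use (2.4) with $\Psi=\varphi(x_1)\chi(x_2/h)$, where $\chi$ is the cut-off from the proof of Theorem 5.1.

For (6.4), note that $\mathcal L(z-\bar z)=S(u-\bar u)$. Restrict this source to the half-disc of radius $2h$, reflect it evenly, and solve in $\mathbb R^2$. The solution has $H^2$ norm $O(\mathcal E)$, so on $Q$ it is within $Ch\mathcal E$ of an affine function. The rest of $z-\bar z$ solves the homogeneous Neumann problem in the half-disc. It is analytic on the scale $h$, and its distance from polynomials of degree $k$ is at most $\varepsilon^{-C}e^{-ck}$.

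For (6.5), let $d=(\bar u-P_Q)1_{Q^{**}}$. Since $d=\Pi(u_h-P_Q)$ on $Q^{**}$,

$$
\|d\|_\infty\preceq h^{-2}\eta_Q. \tag{6.6}
$$

Let $(Y,W)$ solve $\mathcal LY=0$, $\mathcal LW=Y$, $\partial_nY=d$, $\partial_nW=0$ in the half-plane. The trace of $W$ has Fourier transform $\frac12(1+\xi^2)^{-3/2}\hat d$. Hence $\|W'''\|_{0,\mathbb R}\le\|d\|_{0,\mathbb R}\preceq h^{-3/2}\eta_Q$. So $W$ minus its quadratic Taylor polynomial obeys the bounds required of $\bar z-P$.

The pair $(y(\bar u)-Y,\bar z-W)$ satisfies Lemma 5.1 near $Q^*$, with the control $P_Q$ of degree at most $m$. Therefore $\bar z-W$ is within $\varepsilon^{-C}C^me^{-ck}$ of a polynomial of degree $k$ in $C^2(Q^*)$. This distance is negligible. Adding the two polynomials gives $P$. Finally, $R=(I-\Pi)(\bar z-P)$ on $Q^*$. ∎

### 6.2. Efficiency of the error estimator

**Lemma 6.3.** *If $Q$ is long and regular, then*

$$
\eta_Q+|Q|\,\|u_h-u\|_{L^1(Q^{**})}\preceq\mathcal E_Q.
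$$

*Proof.* Let $h=|Q|$. On each segment $Q'\subset Q^{**}$, the function $\bar u-u$ is a polynomial of degree $k$ up to a negligible error. Test (6.3) with this polynomial times the square of the quadratic bubble of $Q'$. Inverse inequalities give

$$
h^2\|\bar u-u\|_{\infty,Q^{**}}\preceq\mathcal E_Q. \tag{6.7}
$$

Suppose that $u_a<\bar u<u_b$ on all closed segments of $Q^{**}$. Replacing $u_h$ by $\bar u$ there preserves admissibility and $\Pi u_h$, and does not increase the norm. By uniqueness, $u_h=\bar u$ on $Q^{**}$. The claim follows from (6.7), since $u$ is negligibly far from a polynomial of degree $m$.

Otherwise $\bar u$ reaches or crosses a bound $u_*$ at some point of $Q^{**}$. At that point $|u-u_*|\le|u-\bar u|$. By (6.2) and (6.7),

$$
\|u-u_*\|_{\infty,Q^{**}}+\|\bar u-u_*\|_{\infty,Q^{**}}\preceq h^{-2}\mathcal E_Q.
$$

The function $u_h-u_*$ has one sign, and it has the same integral as $\bar u-u_*$. Thus $h\|u_h-u_*\|_{L^1(Q^{**})}\preceq\mathcal E_Q$. This bounds $u_h-u$, and it bounds $\eta_Q$ under either definition of $P_Q$. ∎

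### 6.3. Reliability of the error estimator

The error is controlled by the singular segments alone. Let $\eta_*$ be the largest indicator of a long singular segment of $\mathcal P$, or $0$ if there is none.

**Lemma 6.4.** $\mathcal E\preceq\eta_*+\varepsilon^6$.

*Proof.* Add (2.3) and the variational inequality of (6.1). Up to a negligible term,

$$
\beta\|u_h-u\|_{0,\Gamma}^2\le\langle z-\Pi\bar z,u_h-u\rangle_\Gamma.
$$

Adding $\|S(\bar u-u)\|^2_{0,\Omega}=\langle\bar z-z,\bar u-u\rangle_\Gamma$ gives, again up to a negligible term,

$$
\mathcal E^2\le\sum_{Q\in\mathcal P}T_Q,\qquad T_Q=\langle(I-\Pi)z,u_h\rangle_Q-\langle\bar z,(I-\Pi)u\rangle_Q.
$$

For regular $Q$, the term $T_Q$ is negligible. For singular $Q$ we write

$$
T_Q=\langle(I-\Pi)(z-\bar z),u_h\rangle_Q+\langle R,u_h-u\rangle_Q.
$$

If $Q$ is short, the first term is $O(\varepsilon^{12})$, because $z$, $\bar z$ and $u_h$ are bounded. If $Q$ is long, we may replace $u_h$ by $u_h-P_Q$ in it. By (6.4) it is then $\preceq\eta_*\mathcal E$.

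It remains to bound $\langle1_UR,u_h-u\rangle_\Gamma$, where $U$ is the union of the singular segments of $\mathcal P$. Take a smooth partition of unity on each side, with $\chi_Q$ supported in $Q^*$ and $|\chi_Q^{(i)}|\lesssim|Q|^{-i}$ for $i\le2$. By Lemma 6.1, at most $L^C$ of the terms

$$
B_Q=\langle\chi_Q1_UR,u_h-u\rangle_\Gamma
$$

are nonzero. If $Q^*$ contains a short segment, then $|B_Q|\lesssim\varepsilon^{12}$. Otherwise put $h=|Q|$ and distinguish three cases.

*(i) $Q^*$ contains a regular segment $Q'$.* Then $Q^*\subset(Q')^{**}$. Apply Lemma 6.3 to $Q'$, and (6.5) to the singular segments in $Q^*$. This gives $|B_Q|\preceq\eta_*\mathcal E$.

*(ii) $Q^*\subset U$, and $u_h$ attains a bound on $Q^*$.* Then $P_Q$ is a bound, so $u-P_Q$ has one sign. Use (6.3) with a cut-off $\varphi\ge0$ that equals $1$ on $Q^*$. With (6.6), this gives $h\|u-P_Q\|_{L^1(Q^*)}\preceq\eta_Q+\mathcal E$. The same bound follows for $u_h-u$. By (6.5), $|B_Q|\preceq\eta_*(\eta_*+\mathcal E)$.

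*(iii) $Q^*\subset U$, and $u_h$ attains no bound on $Q^*$.* If $h^3\le\beta$, then (6.5) gives

$$
|B_Q|\le\|R\|_{0,Q^*}\,\beta^{-1/2}\mathcal E\preceq h^{3/2}\beta^{-1/2}\eta_Q\mathcal E\le\eta_*\mathcal E.
$$

Let $h^3>\beta$. By (6.1), $u_h=\bar u$ on $Q^*$, and $\Pi\bar z+\beta\bar u$ is negligible there. So, up to a negligible term,

$$
R=(\bar z+\beta P_Q)+\beta(\bar u-P_Q)\qquad\text{on }Q^*.
$$

By (6.6), the second part contributes $\preceq\beta^{1/2}h^{-3/2}\eta_Q\mathcal E\le\eta_*\mathcal E$ to $B_Q$. Its maximum norm is $\preceq h\eta_Q$. Together with (6.5) this shows $\|P+\beta P_Q\|_{\infty,Q^*}\preceq h\eta_Q$.

By Markov's inequality and (6.5), the function $\varphi=\chi_Q(\bar z+\beta P_Q)$ therefore satisfies $\|\varphi''\|_\infty\preceq\eta_Q/h$. Since $u_h=\bar u$ on its support, (6.3) bounds the contribution of the first part by $\preceq\eta_*\mathcal E$.

Altogether $\mathcal E^2\preceq\eta_*(\eta_*+\mathcal E)+\varepsilon^{12}$. Young's inequality completes the proof. ∎

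### 6.4. Convergence of the adaptive algorithm

**Theorem 6.1.** *Assume (A). There are $\varepsilon_0,C>0$ such that the following holds for all $0\le\alpha\le1$ and $0<\varepsilon\le\varepsilon_0$. The adaptive algorithm, with (6.1) solved exactly, stops after at most $|\log\varepsilon|^C$ steps. Every discrete problem that it solves has at most $|\log\varepsilon|^C$ unknowns. Its output satisfies $E\le\varepsilon$.*

*Proof.* By Lemmas 6.1, 6.3 and 6.4,

$$
\sum_{Q\text{ long}}\eta_Q^2\le L^C(\eta_*^2+\varepsilon^{12}).
$$

If the algorithm does not stop, the left side exceeds $\varepsilon^{10}$. For small $\varepsilon$ this forces $\eta_*\ge\varepsilon^6$. Then $\sum\eta_Q^2\le2L^C\eta_*^2$, so at most $2L^C$ segments have $\eta_Q\ge\eta_*$.

Consequently every step $j\ge2L^C$ that does not stop halves a singular segment. No segment is halved twice, so Lemma 6.1 bounds the number of steps by a power of $L$. Halving one segment forces at most $O(L)$ further halvings. Thus $\#\mathcal P$ is bounded by a power of $L$ throughout. By (3.1), so is the number of unknowns.

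At termination, Lemma 6.4 gives $\mathcal E\le L^C\varepsilon^5$. Hence

$$
\|u_\beta-u_h\|_{0,\Gamma}\le\beta^{-1/2}\mathcal E\le L^C\varepsilon^{3/2}.
$$

Interpolation between $L^2$ and $H^{3/2}$, together with (2.5), gives

$$
\|y(u_\beta)-y(\bar u)\|_{1,\Omega}+\|z(u_\beta)-\bar z\|_{1,\Omega}\lesssim\mathcal E^{1/3}.
$$

The HDG errors for $\bar u$ are negligible. By Theorem 5.1, passing from $u_\beta$ to $u_\alpha$ costs $O(\varepsilon^{7/6}L^4)$. All these terms are $o(\varepsilon)$ uniformly in $\alpha$, so $E\le\varepsilon$ for small $\varepsilon$. ∎

## 7. Conclusions

For analytic data on a polygon, the optimal control of (2.1) can be described to accuracy $\varepsilon$ by polylogarithmically many parameters, whatever the control cost $\alpha\in[0,1]$. This gives an algebraic regularization rate and exponential convergence of HDG approximations without any hypothesis on the active set. For the projected scheme (6.1), an adaptive loop that only refines finds suitable meshes.

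We do not claim that the exponents $4$ and $1/7$ are optimal. The exponent in Theorem 6.1 is large, the parameters of the algorithm were chosen for the proof, and no numerical experiments were carried out. That theorem counts steps and unknowns, not the cost of solving each convex problem. Section 4 uses two dimensions, straight sides and constant coefficients, so polyhedra, curved boundaries and variable coefficients are not covered.
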